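# The oracle property for many contrasts under a class of convex loss functions

Claude

*Autonomous unpublished manuscript*

For the weighted $L_1$ penalized Bregman divergence estimator, Jiang and Zhang (2013) proved that a fixed number of contrasts of the $s_n$ relevant coefficients are asymptotically normal when $s_n^5/n\to0$. We determine, up to an arbitrarily small power of $n$, how large the sparsity and the number $k_n$ of contrasts can be together. Suppose that linear forms of the relevant covariates have bounded moments, that the weights and signal strength are suitable, and that $\sqrt{k_n}\,s_n\le n^{1-\alpha}$ for some $\alpha>0$. We show that the estimator selects the true model and that any $k_n$ contrasts are jointly normal around a nonrandom center, uniformly over all convex sets. This permits nearly linear sparsity for finitely many contrasts, and sparsity nearly $n^{2/3}$ for the entire vector. The conclusion fails when $\sqrt{k_n}\,s_n$ is of order $n$, even for least squares.

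Keywords and phrases: Bregman divergence, Convex sets, High-dimensional model, Oracle property, Stein's method, Weighted $L_1$ penalty.

## 1. INTRODUCTION

A penalized estimator has the oracle property if it finds the relevant variables and estimates their coefficients as well as if they were known in advance (Fan and Li, 2001). Zou (2006) obtained this property by attaching weights to the $L_1$ penalty, and Huang et al. (2008) extended the result to high-dimensional linear models. Zhang et al. (2010) replaced the likelihood by a Bregman divergence. For convex losses in this class, Jiang and Zhang (2013) allowed the number of variables to be nearly exponential in the sample size $n$.

The distributional half of the oracle property is much more restrictive than the selection half. Like Fan and Peng (2004), Jiang and Zhang (2013) treat a fixed number of contrasts, with $o(n^{1/5})$ relevant parameters. For other penalized estimators this range has been enlarged to $o(n^{1/3})$ by Fan and Lv (2011) and to $o(n^{1/2})$ by Gauss and Nagler (2024). At $n^{1/2}$ a bias appears (Portnoy, 1988). Lin et al. (2024) describe and remove it for one functional of a Z-estimator in dimension nearly $n^{2/3}$.

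Simultaneous inference requires a joint approximation for many contrasts. For an entire $d$-dimensional M-estimator, Shao and Zhang (2022) bounded the error over convex sets by a multiple of $d^{9/4}/\sqrt n$; see Cai et al. (2026) for refinements. For generalized linear models, Choudhury and Das (2026) reached $d=o(n^{2/5})$, the range found by Fang and Koike (2024) for sums of independent vectors. For such sums, Ling (2026) and Zhilova (2026) have since removed the factor $d^{1/4}$ from the bound of Bentkus (2003).

These results do not tell how many contrasts can be jointly normal at a given sparsity. We show that the boundary is $\sqrt{k_n}\,s_n\approx n$, for the original estimator and its usual sandwich covariance. Linearization cannot reach this boundary. For the whole vector, the standardized quadratic term typically has length of order $s_n/\sqrt n$, which diverges beyond $s_n=\sqrt n$. We therefore keep this term and show that its effect averages out.

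Section 2 states the main theorem and compares it with earlier work. Section 3 examines the sharpness of its conditions, and Section 4 discusses the weights. The conditions and all proofs are in the Appendices.

## 2. ORACLE PROPERTY UNDER CONVEX LOSS FUNCTIONS

### 2.1 Model and penalized estimator

We observe independent copies $(\mathtt X_{ni},Y_{ni})$, $1\le i\le n$, of $(\mathtt X_n,Y_n)$, where $\mathtt X_n=(X_1,\dots,X_{p_n})^T$. With $\widetilde{\mathtt X}_n=(1,\mathtt X_n^T)^T$ and a known link $F$, the model is

$$E(Y_n\mid \mathtt X_n)=F^{-1}(\widetilde{\mathtt X}_n^T\boldsymbol\beta_0).\tag{1}$$

The slopes $\beta_{1;0},\dots,\beta_{s_n;0}$ are nonzero and the remaining slopes vanish, where $1\le s_n\le p_n-2$. The superscript (I) refers to the intercept and the first $s_n$ slopes, and (II) to the other coordinates.

A concave function $q$ generates the Bregman divergence $Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu)$. The estimator $\widehat{\boldsymbol\beta}_n$ minimizes

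$$\ell_n(\boldsymbol\beta)=\frac1n\sum_{i=1}^nQ\big(Y_{ni},F^{-1}(\widetilde{\mathtt X}_{ni}^T\boldsymbol\beta)\big)+\lambda_n\sum_{j=1}^{p_n}w_{n,j}|\beta_j|.\tag{2}$$

The nonnegative weights may depend on the data in any way.

### 2.2 Joint normality of the penalized estimator

Let $\mathrm q_j(y;\theta)=(\partial^j/\partial\theta^j)Q(y,F^{-1}(\theta))$. Write $x=\widetilde{\mathtt X}_n^{(\mathrm I)}$, $\theta_0=x^T\boldsymbol\beta_0^{(\mathrm I)}$ and $\mathrm q_j=\mathrm q_j(Y_n;\theta_0)$. Model (1) gives $E(\mathrm q_1\mid\mathtt X_n)=0$. Define

$$\mathbf H=E(\mathrm q_2xx^T),\qquad \boldsymbol\Omega=E(\mathrm q_1^2xx^T),\qquad \bar\rho_n=\max_{j>s_n}\|E(\mathrm q_2X_j\mathbf H^{-1/2}x)\|,$$

$$\mathbf c_n=\mathbf H^{-1}E\Big[\Big(\mathrm q_1\mathrm q_2\,x^T\mathbf H^{-1}x-\tfrac12\mathrm q_3\,x^T\mathbf H^{-1}\boldsymbol\Omega\mathbf H^{-1}x\Big)x\Big].$$

For the weights, put $\mathbf W_n=\mathrm{diag}(0,w_{n,1},\dots,w_{n,s_n})$ and

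$$b_n=\sqrt n\,\lambda_n\Big(\sum_{j\le s_n}w_{n,j}^2\Big)^{1/2},\qquad w_{\min}^{(\mathrm{II})}=\min_{j>s_n}w_{n,j}.$$

The oracle estimator is the unpenalized fit on the relevant variables. Let $\bar{\boldsymbol\beta}_n$ be its mean after a modification on an event of negligible probability; the exact definition is (B.11). This vector is nonrandom and does not involve the penalty. Set

$$\bar\beta_{\min}=\min_{1\le j\le s_n}\mathrm{sign}(\beta_{j;0})\,\bar\beta_{n,j},$$

$$\mathbf T_n=\sqrt n\,\boldsymbol\Omega^{-1/2}\big[\mathbf H(\widehat{\boldsymbol\beta}_n^{(\mathrm I)}-\bar{\boldsymbol\beta}_n)+\lambda_n\mathbf W_n\mathrm{sign}(\boldsymbol\beta_0^{(\mathrm I)})\big].$$

**Theorem 1.** *Assume Conditions 1–4 in Appendix A, and let $1\le k_n\le s_n+1$. Suppose that $\bar\beta_{\min}>0$ and that, for a constant $\alpha>0$,*

$$\sqrt{k_n}\,s_n(1+b_n)^4=O_P(n^{1-\alpha}),\tag{3}$$

$$\sqrt{\log(2s_n)}+b_n=o_P(\sqrt n\,\bar\beta_{\min}),\tag{4}$$

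$$\sqrt{\log\{2(p_n-s_n)\}}+s_n/\sqrt n+\bar\rho_nb_n=o_P(\sqrt n\,\lambda_nw_{\min}^{(\mathrm{II})}).\tag{5}$$

*(1) With probability tending to one, $\ell_n$ has a unique minimizer, $\widehat{\boldsymbol\beta}_n^{(\mathrm{II})}=\mathbf 0$, and every relevant slope has the correct sign.*

*(2) With $\mathbf Z_n\sim N(\mathbf 0,I_{s_n+1})$,*

$$\sup_{A}\sup_K\big|P(A\mathbf T_n\in K)-P(A\mathbf Z_n\in K)\big|\to0,$$

*where $A$ ranges over all $k_n\times(s_n+1)$ matrices and $K$ over all convex Borel subsets of $\mathbb R^{k_n}$.*

*(3) The center satisfies $\|\mathbf H^{1/2}(\bar{\boldsymbol\beta}_n-\boldsymbol\beta_0^{(\mathrm I)})\|=O(s_n/n)$. In part (2) it may be replaced by*

- *$\boldsymbol\beta_0^{(\mathrm I)}$, if $s_n^2/n\to0$ or if the loss is quadratic and the link is the identity;*
- *$\boldsymbol\beta_0^{(\mathrm I)}+\mathbf c_n/n$, if $s_n^{3/2}=O(n^{1-\alpha})$, and hence whenever $k_n=s_n+1$.*

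Four comments help to interpret the theorem.

First, when $b_n=O_P(1)$, condition (3) trades sparsity against the number of contrasts. A bounded $k_n$ allows $s_n=n^{1-\alpha}$. For the whole vector, any power of $n$ below $2/3$ is allowed, and the center is explicit. Convex sets include ellipsoids, rectangles and cones, so the theorem covers Wald statistics, maxima and order-restricted hypotheses together.

Second, the proof shows that the oracle estimator has the same normal approximation, with the same center. The displacement $\bar{\boldsymbol\beta}_n-\boldsymbol\beta_0^{(\mathrm I)}$ is thus caused by the loss and not by selection. Its leading term $\mathbf c_n/n$ is the classical first-order bias (Cox and Snell, 1968; Lin et al., 2024). For general losses we give no closed formula for the center beyond $n^{2/3}$.

Third, $\bar\beta_{\min}\ge\min_{1\le j\le s_n}|\beta_{j;0}|-O(s_n/n)$ by part (3). Hence (4) holds whenever the smallest signal dominates $\sqrt{\log(2s_n)/n}+s_n/n+b_n/\sqrt n$.

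Last, Conditions 2 and 3 give $\bar\rho_n=O(1)$. No assumption on the correlations between relevant and irrelevant variables is needed, and $p_n$ enters only through (5).

### 2.3 Comparison with previous results

Theorem 1 of Jiang and Zhang (2013) assumes $s_n^5/n\to0$, a smallest signal dominating $\sqrt{s_n/n}$, and $\log(p_n-s_n)=o(n)$. Its conditions on the weights are

$$\max_{j\le s_n}w_{n,j}=O_P\{1/(\lambda_n\sqrt n)\},\qquad \sqrt{\log(p_n-s_n)}+\rho_n\sqrt{s_n}=o_P(\sqrt n\,\lambda_nw_{\min}^{(\mathrm{II})}).$$

Their $\rho_n$ is at least the largest norm of the sample versions of $E(\mathrm q_2X_jx)$, $j>s_n$, so that $\bar\rho_n\le C\rho_n+O_P(\sqrt{s_n/n})$. Their assumptions therefore give $b_n=O_P(\sqrt{s_n})$ and imply (3)–(5), even with $k_n=s_n+1$. Their conclusion follows from ours by taking $k_n$ fixed.

Their regularity conditions, with the intercept bounded as their proofs require, imply ours after one addition: the variables $h^Tx$, $\|h\|=1$, should have uniformly bounded moments of each order. Sub-Gaussian designs have this property. Theorem 2 below shows that an assumption of this kind is unavoidable for the whole vector beyond $\sqrt n$. For completeness, we record by an elementary argument that it is not needed in the original range.

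**Proposition 1.** *Under the assumptions of Theorem 1 of Jiang and Zhang (2013), the minimizer given there satisfies part (2) of our Theorem 1 with $k_n=s_n+1$ and center $\boldsymbol\beta_0^{(\mathrm I)}$.*

The closest result known to us for the whole vector is that of Choudhury and Das (2026). Under our design condition, Theorem 1 raises its exponent from $2/5$ to $2/3$, which cannot be improved. The exponent $2/3$ appeared earlier for scalar statistics: the likelihood ratio in Portnoy (1988) and a single functional in Lin et al. (2024).

At the other end of the range, normality of individual coordinates is known in proportional dimension for particular losses or designs (El Karoui et al., 2013; Lei et al., 2018; Sur and Candès, 2019); see also Louart (2026) for regularized estimators. The contribution of Theorem 1 is the joint approximation for growing $k_n$ throughout the range (3).

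## 3. SHARPNESS OF THE CONDITIONS

Both examples in the next theorem use the quadratic loss and the identity link. All relevant slopes equal one, $b_n=0$, and (5) holds.

**Theorem 2.** *(1) Let $1\le k_n\le s_n\le n/2$ and $\liminf\sqrt{k_n}\,s_n/n>0$. There are models satisfying Conditions 1–4 for which part (2) of Theorem 1 fails for every nonrandom choice of center.*

*(2) Let $1/2<\tau<2/3$. There are models with $s_n\asymp n^\tau$, bounded covariates and bounded errors, satisfying Conditions 1, 2 and 4, for which the supremum in part (2) of Theorem 1 tends to one when $k_n=s_n+1$ and the center is $\boldsymbol\beta_0^{(\mathrm I)}$.*

By part (1), the exponents of $k_n$ and $s_n$ in (3) are optimal along the entire boundary. We do not know whether $O_P(n^{1-\alpha})$ can be replaced by $o_P(n)$. By part (2), Condition 3 cannot be replaced by boundedness of the individual covariates.

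## 4. CHOICE OF WEIGHTS

When the results of Jiang and Zhang (2013) on componentwise weights apply, they give $b_n=O_P(\sqrt{s_n})$. Then (3) holds if $\sqrt{k_n}\,s_n^3=O(n^{1-\alpha})$.

The full range is reached by weights that vanish on large coefficients, as in Zou and Li (2008) and Fan et al. (2014). Suppose that a pilot estimator satisfies $\max_j|\check\beta_j-\beta_{j;0}|=o_P(t_n)$, where $2t_n\le\min_{1\le j\le s_n}|\beta_{j;0}|$. Take $w_{n,j}=(1-|\check\beta_j|/t_n)_+$. With probability tending to one, $b_n=0$ and $w_{\min}^{(\mathrm{II})}\ge1/2$. Condition (3) becomes $\sqrt{k_n}\,s_n=O(n^{1-\alpha})$, and (5) holds for any $\lambda_n$ dominating $\sqrt{\log(p_n)/n}+s_n/n$. The pilot may use the same sample.

## APPENDIX A. CONDITIONS

Let $z=\mathbf H^{-1/2}x$ and $\eta=1+\max_{1\le j\le4}\sup_{|t|\le1}|\mathrm q_j(Y_n;\theta_0+t)|$.

**Condition 1.** For every $y$ in the range of $Y_n$, the function $\theta\mapsto Q(y,F^{-1}(\theta))$ is convex and four times continuously differentiable on $\mathbb R$.

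**Condition 2.** $\sup_nE\eta^l<\infty$ for every $l\ge1$, and $\max_{j>s_n}|X_j|\le B_X$ for a constant $B_X$.

**Condition 3.** $\sup_n\sup_{\|h\|=1}E|h^Tz|^l<\infty$ for every $l\ge1$.

**Condition 4.** The eigenvalues of $\mathbf H$ and of $\mathbf H^{-1}\boldsymbol\Omega$ are bounded away from zero.

## APPENDIX B. TECHNICAL LEMMAS

Write $d=s_n+1$, $k=k_n$, $\delta=\sqrt{d/n}$ and $\varepsilon=\sqrt k\,\delta^2$. For vectors, matrices and tensors, $\|\cdot\|$ is the square root of the sum of squared entries and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The operator norm is $\|\cdot\|_{\rm op}$. The $i$th observation is $\xi_i$, and $E_i$ integrates over $\xi_i$ only.

The symbol $\widetilde O(y_n)$ means $O(n^\gamma y_n)$ for every $\gamma>0$, and $\widetilde O_P$ is defined likewise. Adapting the notation of Erdős et al. (2013), we write $\zeta\prec y_n$, or $\zeta=O_\prec(y_n)$, if $(E\|\zeta\|^l)^{1/l}=\widetilde O(y_n)$ for every $l$. These bounds are uniform in sample indices and in nonrandom unit vectors. They are preserved by products, conditional expectations and maxima of polynomially many terms.

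An event is *overwhelming* if its complement has probability $O(n^{-l})$ for every $l$. If $\zeta\prec n^C$ and $y_n\ge n^{-C}$, it suffices to prove $\zeta\prec y_n$ on an overwhelming event.

### B.1 Lemma 1

Let $Z\sim N(0,I_k)$. For a random vector $U\in\mathbb R^k$, put $\mathcal D(U)=\sup_K|P(U\in K)-P(Z\in K)|$, with $K$ convex. For $K\ne\emptyset,\mathbb R^k$, let $\varrho_K$ be the signed distance to its boundary, negative inside. This function is convex and 1-Lipschitz, and has a Borel field $\nu_K$ of unit subgradients.

We use two known facts. A convex set in $\mathbb R^k$ has Gaussian surface area at most $4k^{1/4}$ (Ball, 1993), so the coarea formula gives

$$P\{|\varrho_K(Z)|\le t\}\le8k^{1/4}t.\tag{B.1}$$

Also, if $\mathrm{He}_m$ is the $m$th Hermite tensor, Bessel's inequality gives

$$\|E\{g(Z)\otimes\mathrm{He}_m(Z)\}\|^2\le m!\,E\|g(Z)\|^2.\tag{B.2}$$

Given $\sigma>0$, let $\mathcal F_M$ consist of the smooth maps $f:\mathbb R^k\to\mathbb R^k$ such that, everywhere, $\|f\|\le1$ and $\|\nabla^mf\|\le\sigma^{1-m}$ for $1\le m\le M$. The first index of $\nabla^mf$ labels the component of $f$. Define

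$$\Delta_M=\sup_{f\in\mathcal F_M}|E\{U^Tf(U)-\mathrm{div}f(U)\}|.$$

The proof below starts from the semigroup form of Stein's method (Götze, 1991) and uses (B.2) as in Fang and Röllin (2015) and Bonis (2020). Its purpose is to avoid a factor $k^{1/4}$ in the leading term, as Ling (2026) and Zhilova (2026) did for sums.

**Lemma 1.** *If $E\|U\|<\infty$, $M\ge1$ and $\sigma k^{1/4}\le1/2$, then*

$$\mathcal D(U)\le C_M\{\Delta_M\log(2/\sigma)+(\sigma k^{1/4})^{1/2}\}.$$

*Proof.* Take $Z$ independent of $U$. Put $c=\sqrt{1-\sigma^2}$, $U_\sigma=cU+\sigma Z$ and $V=cZ-\sigma U$, so that $U=cU_\sigma-\sigma V$.

We first compare $U_\sigma$ with $Z$. For a Borel function $|g|\le1$, let $g_t(u)=Eg(e^{-t}u+\sigma_tZ)$, where $\sigma_t^2=1-e^{-2t}$. Then

$$Eg(U_\sigma)-Eg(Z)=\int_{-\log c}^\infty E\{U^T\nabla g_t(U)-\mathrm{div}\nabla g_t(U)\}\,dt.$$

By (B.2), $\|\nabla^mg_t\|\le\sqrt{m!}\,(e^{-t}/\sigma_t)^m$. On the range of integration $\sigma_t\ge\sigma$, so $\nabla g_t\in C_Me^{-t}\sigma_t^{-2}\mathcal F_M$. Integration bounds the total variation distance between $U_\sigma$ and $Z$ by $C_M\Delta_M\log(2/\sigma)$. By Pinsker's inequality for rescaled normal laws, both $cU_\sigma$ and $U_\sigma/c$ are within total variation distance

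$$C_M\Delta_M\log(2/\sigma)+C\sigma^2\sqrt k\tag{B.3}$$

of $Z$.

Next let $\nu$ be any Borel field of unit vectors, and let $p_\sigma$ be the density of $\sigma Z$. Define

$$f(u)=\sigma\int\nu(y)\tanh\{\nu(y)^T(cy-u)/\sigma\}\,p_\sigma(y-cu)\,dy.$$

Differentiation in $u$ does not act on $\nu$. By Leibniz's rule, $\sigma^{m-1}\nabla^mf(u)$ is a sum of $2^m$ tensors. Up to a permutation of indices, each has the form $E\{g(Z)\otimes\mathrm{He}_{m-l}(Z)\}$, where $g$ is a bounded scalar multiple of $\nu(cu+\sigma Z)^{\otimes(l+1)}$. Thus $f\in C_M\mathcal F_M$ by (B.2). With $\chi=\nu(U_\sigma)^TV$, direct differentiation gives

$$E\{\mathrm{div}f(U)-U^Tf(U)\}=E(\chi\tanh\chi-\tanh'\chi)\ge E|\chi|-2.$$

Hence $E|\nu(U_\sigma)^TV|\le2+C_M\Delta_M$.

Finally, convexity gives

$$\varrho_K(cU_\sigma)\le\varrho_K(U)+\sigma\nu_K(cU_\sigma)^TV,\qquad \varrho_K(U_\sigma/c)\ge\varrho_K(U)+(\sigma/c)\nu_K(U)^TZ.$$

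Since $\nu_K(U)^TZ$ is standard normal, Markov's inequality yields

$$P(U\in K)\le P\{\varrho_K(cU_\sigma)\le t\}+\sigma(2+C_M\Delta_M)/t,$$

$$P(U\notin K)\le P\{\varrho_K(U_\sigma/c)\ge-t\}+\sigma/(ct).$$

Apply (B.3) and (B.1), and take $t=\sigma^{1/2}k^{-1/8}$. □

### B.2 Lemma 2

For a tensor-valued function $\zeta$ of the sample, let $\zeta^{(i)}$ be its value when $\xi_i$ is replaced by an independent copy. We say that $\zeta$ has *level $y$ at $i$* if it is a sum of a bounded number of terms, each satisfying $\langle\zeta,\zeta^{(i)}\rangle\prec y^2$. Three rules follow.

- If $\zeta\prec y$, then $\zeta$ has level $y$.
- Levels multiply under tensor products.
- If $\zeta$ has level $y$ at $i$, then $E_i\zeta\prec y$. Indeed, for each term, $\|E_i\zeta\|^2$ is the conditional mean of $\langle\zeta,\zeta^{(i)}\rangle$ given the other observations.

**Lemma 2.** *Suppose $k\le d$ and $\varepsilon=O(n^{-\alpha})$. Let $U\in\mathbb R^k$ be a centered function of the sample with*

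$$\sqrt n(U-E_iU)=a_i+e_i+r_i,\qquad a_i=a(\xi_i),\quad e_i=\frac1n\sum_{j\ne i}\psi(\xi_i,\xi_j).$$

*Assume the following.*

*(a) $Ea_i=0$, $Ea_ia_i^T=I_k$, and $h^Ta_i\prec1$ for unit vectors $h$.*

*(b) The kernel $\psi$ is symmetric, $E_1\psi(\xi_1,\xi_2)=0$, and $\psi(\xi_1,\xi_2)\prec n$.*

*(c) $e_i\prec\sqrt k\,\delta$, and $e_i$ has level $k^{1/4}\delta$ at $i$.*

*(d) $G(\xi_2)=E_1\{a_1\psi(\xi_1,\xi_2)^T\}$ has level $\sqrt k$ at $2$.*

*(e) $r_i\prec\varepsilon$.*

*Then $\mathcal D(U)\to0$.*

*Proof.* Take $\sigma=(\varepsilon/k)^{1/4}\ge n^{-1/4}$ and $\omega=k^{1/4}/(\sqrt n\,\sigma)$. Since $k\le d$,

$$\sqrt{k/n}\,/\sigma\le\varepsilon^{1/4},\qquad\sqrt k\,\omega^2\le\varepsilon^{1/2},\qquad\sqrt k\,\omega\delta\le\varepsilon^{3/4}.\tag{B.4}$$

Call a term *negligible* if it is $\widetilde O(\varepsilon^{1/2})$ uniformly in $i$ and $f\in\mathcal F_M$. By Lemma 1, it suffices to show that $\Delta_M$ is negligible for some fixed $M$.

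Put $S=n^{-1/2}\sum_ia_i$ and $R=U-n^{-1/2}\sum_i(a_i+e_i/2)$. Then $ER=0$ and $\sqrt n(R-E_iR)=r_i$. The Efron–Stein inequality gives

$$E\|R\|=\widetilde O(\varepsilon),\qquad E\|U-S\|=\widetilde O(\sqrt k\,\delta).\tag{B.5}$$

*Step 1: expansion in one observation.* Let $U_i=E_iU$ and $v_i=a_i+e_i+r_i$. Then $v_i\prec\sqrt k$. At $i$, the vectors $a_i$ and $v_i$ have level $k^{1/4}$, and $v_i-a_i$ has level $k^{1/4}\delta=\varepsilon^{1/2}$.

Fix an integer $L\ge12/\alpha$, and let $M\ge L+2$. For $\kappa\in\{0,1,2\}$ and a tensor $\zeta\prec n$ with $\kappa+1$ indices, Taylor's formula gives

$$E\langle\zeta,\nabla^\kappa f(U)\rangle=\sum_{m=0}^{L-1}\frac{E\langle E_i(\zeta\otimes v_i^{\otimes m}),\nabla^{\kappa+m}f(U_i)\rangle}{m!\,n^{m/2}}+\widetilde O(n^{-1}).\tag{B.6}$$

Indeed, the remainder is at most $\sigma^{1-\kappa}E[\|\zeta\|\{\|v_i\|/(\sqrt n\sigma)\}^L]=\widetilde O(n^2\varepsilon^{L/4})$. If $\zeta$ has level $y$ at $i$ and $\kappa+m\ge1$, the $m$th term of (B.6) is $\widetilde O(y\sigma^{1-\kappa}\omega^m)$.

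In particular, suppose that $\kappa\ge1$, that $\zeta$ does not depend on $\xi_i$, and that $\zeta\prec\sqrt k\,\sigma^{\kappa-1}$. The term $m=1$ vanishes because $E_iv_i=0$. By (B.4),

$$E\langle\zeta,\nabla^\kappa f(U)-\nabla^\kappa f(U_i)\rangle\ \text{ is negligible.}\tag{B.7}$$

*Step 2: expansion of $E\{U^Tf(U)\}$.* Apply (B.6) with $\kappa=0$ and $\zeta=\sqrt n(a_i+e_i/2)$. The term $m=0$ vanishes. For $m\ge1$, the $m$th term is $\widetilde O(\sqrt k\,\omega^{m-1})$, so all terms with $m\ge3$ are negligible. For $m=2$, products containing $e_i$ or $r_i$ contribute $\widetilde O(\sqrt k\,\omega\delta)$, which is also negligible.

For $m=1$, the level rules give $E_i\{e_i\otimes(e_i+r_i)\}\prec\varepsilon$. The coordinates of $a_i$ are orthonormal, so $\|E_i(a_i\otimes r_i)\|^2\le E_i\|r_i\|^2$. Consequently,

$$E_i\{(a_i+e_i/2)\otimes v_i\}=I_k+\frac1n\sum_{j\ne i}B_j+O_\prec(\varepsilon),\qquad B_j=G(\xi_j)+\tfrac12G(\xi_j)^T.$$

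The level rules also give $I_k+n^{-1}\sum_{j\ne i}B_j\prec\sqrt k$ and $n^{-1/2}\|Ea_1^{\otimes3}\|=\widetilde O(\sqrt k\,\sigma\omega)$. Thus (B.7) lets us replace $U_i$ by $U$ in the surviving terms. Average over $i$ and use (B.5). Up to a negligible term,

$$E\{U^Tf(U)-\mathrm{div}f(U)\}=\frac{n-1}{n^2}\sum_jE\langle B_j,\nabla f(U)\rangle+\frac{E\langle Ea_1^{\otimes3},\nabla^2f(U)\rangle}{2\sqrt n}.$$

*Step 3: averaging the matrices $B_j$.* Apply (B.6) at $j$ with $\kappa=1$ and $\zeta=B_j$. This matrix is centered, has level $\sqrt k$, and is $O_\prec(n)$. The term $m=0$ vanishes, and the terms $m\ge2$ are negligible. In the term $m=1$, replacing $v_j$ by $a_j$ costs $\widetilde O(\sqrt k\,\omega\delta)$. Using (B.7) again, we obtain

$$E\{U^Tf(U)-\mathrm{div}f(U)\}=E\langle\mathcal T,\nabla^2f(U)\rangle+\widetilde O(\varepsilon^{1/2}),\tag{B.8}$$

with the nonrandom tensor

$$\mathcal T=n^{-1/2}E\big[\{\tfrac12a_1a_1^T+(1-n^{-1})B_1\}\otimes a_1\big].$$

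*Step 4: a contraction.* Regard $\mathcal T$ as a map from vectors to matrices, acting through its last index. The matrix in braces has level $\sqrt k$, and $h^Ta_1$ has level one for unit $h$. Hence

$$\|\mathcal T\|_{\rm op}=\widetilde O(\sqrt{k/n}),\qquad\|\mathcal T\|=\widetilde O(k^{3/4}/\sqrt n)=\widetilde O(\varepsilon^{1/2}).$$

Define $f^*$ by $h^Tf^*(u)=\langle\mathcal Th,\nabla f(u)\rangle$ for all $h$. Then $\mathrm{div}f^*=\langle\mathcal T,\nabla^2f\rangle$ and $\|\nabla^mf^*\|\le\|\mathcal T\|_{\rm op}\sigma^{-m}$ for $0\le m<M$. Thus $f^*\in(\|\mathcal T\|_{\rm op}/\sigma)\mathcal F_{M-1}$. Since $ESS^T=I_k$, we also have

$$|E\{U^Tf^*(U)\}|\le E\|\mathcal TU\|\le\|\mathcal T\|+\|\mathcal T\|_{\rm op}E\|U-S\|=\widetilde O(\varepsilon^{1/2}).$$

Substitution into (B.8) yields

$$\Delta_M\le\widetilde O(\varepsilon^{1/4})\,\Delta_{M-1}+\widetilde O(\varepsilon^{1/2}),\qquad M\ge L+2.$$

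Trivially, $\Delta_{L+1}\le E\|U\|+\sqrt k=\widetilde O(\sqrt k)$. After $L$ iterations, $\Delta_{2L+1}=\widetilde O(\varepsilon^{1/2})$. □

### B.3 Lemma 3

In the rest of Appendix B, assume Conditions 1–4 and $d=O(n^{1-\alpha})$. Let $z_i,\eta_i,\theta_{0i},\mathrm q_{ji}$ denote the values at $\xi_i$, and put

$$\phi_i=-\mathrm q_{1i}z_i,\qquad D_i=\mathrm q_{2i}z_iz_i^T-I_d,\qquad\Xi=E\phi_1\phi_1^T,$$

$$\Theta(u)=E\{\mathrm q_3(u^Tz)zz^T\},\qquad\Lambda=\Big\|\frac1n\sum_i\eta_i^2z_iz_i^T\Big\|_{\rm op}.$$

Both $\phi_i$ and $D_i$ are centered. Also $\|\Xi\|_{\rm op}\le C$, $\|\Theta(u)\|_{\rm op}\le C\|u\|$ and $\Theta(u)v=\Theta(v)u$. We write $\bar\phi,\bar D$ for the sample means, and $\bar\phi_i,\bar D_i$ for the same expressions with the $i$th summand omitted.

Condition 3 and Minkowski's inequality show that, for any matrix $B$ independent of $\xi_i$,

$$B\prec y\quad\Longrightarrow\quad Bz_i\prec y.\tag{B.9}$$

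If a scalar function $c(\xi_i)$ has bounded moments of every order, then

$$\Big\|\frac1n\sum_ic(\xi_i)z_iz_i^T-E\{c(\xi_1)z_1z_1^T\}\Big\|_{\rm op}\prec\delta.\tag{B.10}$$

To see this, truncate the summands at norm $n^\gamma d$. This has no effect on an overwhelming event and changes the mean by $O(n^{-l})$ for every $l$. The second moment matrix of each summand has operator norm at most $Cd$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) bounds the probability that the centered sum exceeds $t$ in operator norm by $2d\exp[-t^2/\{C(nd+n^\gamma dt)\}]$. Now take $t=n^{1+2\gamma}\delta$.

In particular, $\|\bar D\|_{\rm op}\prec\delta$, $E\Lambda=O(1)$, and $\Lambda\le C_0$ on an overwhelming event, for a constant $C_0\ge1$.

Let $t_0=1/(4C_0)$, and let $[t]$ be the point of $[-t_0,t_0]$ nearest to $t$. Define the modified scores

$$\varphi_i(t)=\mathrm q_{1i}+\int_0^t\mathrm q_2(Y_{ni};\theta_{0i}+[v])\,dv,\qquad\Psi(u)=\frac1n\sum_j\varphi_j(z_j^Tu)z_j.$$

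For $|t|\le t_0$ we have $\varphi_i(t)=\mathrm q_1(Y_{ni};\theta_{0i}+t)$. The derivative $\varphi_i'$ is bounded by $\eta_i$, is $\eta_i$-Lipschitz, and satisfies $|\varphi_i'(t)-\mathrm q_{2i}-\mathrm q_{3i}t|\le C\eta_it^2$ for all $t$.

Let $\mathcal A=\{\sup_u\|\Psi'(u)-I_d\|_{\rm op}\le1/2\}$. On $\mathcal A$, the map $\Psi$ is a bijection with a 2-Lipschitz inverse. Set $\hat u=\Psi^{-1}(0)$ on $\mathcal A$ and $\hat u=0$ otherwise. The center in Theorem 1 is

$$\bar{\boldsymbol\beta}_n=\boldsymbol\beta_0^{(\mathrm I)}+\mathbf H^{-1/2}E\hat u.\tag{B.11}$$

The event $\mathcal A$ is overwhelming, because

$$\|\Psi'(u)-I_d\|_{\rm op}\le\|\bar D\|_{\rm op}+\Lambda\min\big(t_0,\max_j|z_j^Tu|\big).\tag{B.12}$$

The next proof uses the leave-one-out method of El Karoui et al. (2013).

**Lemma 3.** *We have $z_i^T\hat u\prec\delta$ and $\hat u-\bar\phi\prec\delta^2$. For nonrandom unit vectors $h$,*

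$$n\,h^T(\hat u-E_i\hat u)=h^T(\phi_i+e_i^0)+O_\prec(\delta^2),\tag{B.13}$$

*where $e_i^0=-\{\bar D_i+\Theta(\bar\phi_i)\}\phi_i-D_i\bar\phi_i$.*

*Proof.* Omit the $i$th summand of $\Psi$ to define $\Psi_i$, and define $\mathcal A_i$ and $\hat u_i$ accordingly. The analogue of (B.12) holds with $\|\bar D_i\|_{\rm op}+1/n$ as its first term, so $\mathcal A_i$ is overwhelming. Put $J_i=\Psi_i'(\hat u_i)$ on $\mathcal A_i$ and $J_i=I_d$ otherwise. Neither $\hat u_i$ nor $J_i$ depends on $\xi_i$. All quantities below are $O_\prec(n^C)$, so we may work on the intersection of these events.

First, $\|\hat u_i\|\le2\|\bar\phi_i\|\prec\delta$, and (B.9) gives $z_i^T\hat u_i\prec\delta$. Since $\Psi(\hat u_i)=n^{-1}\varphi_i(z_i^T\hat u_i)z_i$, we get $\hat u-\hat u_i\prec\sqrt d/n$. Therefore, for all $i$ and $j$,

$$z_j^T(\hat u-\hat u_i)\prec\delta^2,\qquad z_j^T\hat u\prec\delta,\qquad z_j^T\hat u_i\prec\delta.$$

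It follows that $\|\Psi_i'-I_d\|_{\rm op}\prec\delta$ uniformly on the segment from $0$ to $\hat u_i$. Integration along this segment gives $\hat u_i-\bar\phi_i\prec\delta^2$, and hence $\hat u-\bar\phi\prec\delta^2$.

Second, let $c_i=\varphi_i(z_i^T\hat u)\prec1$ and $w=-c_iJ_i^{-1}z_i/n$, so that $\Psi_i(\hat u)=J_iw$. Then $w\prec\sqrt d/n$. By (B.9), also $z_j^Tw\prec\sqrt d/n$ for $j\ne i$. Since $\Psi_i(\hat u_i)=0$,

$$\|\hat u-\hat u_i-w\|\le2\|\Psi_i(\hat u_i+w)-J_iw\|\le2\Lambda\|w\|\max_{j\ne i}|z_j^Tw|\prec\delta^2/n.\tag{B.14}$$

Third, we expand the two factors of $w$. By (B.9), $z_i^T(\hat u_i-\bar\phi_i)\prec\delta^2$, and so

$$c_i=\mathrm q_{1i}+\mathrm q_{2i}z_i^T\bar\phi_i+O_\prec(\delta^2).$$

The expansion of $\varphi_j'$ gives

$$J_ih=h+\bar D_ih+\Big\{\frac1n\sum_{j\ne i}\mathrm q_{3j}(h^Tz_j)z_jz_j^T\Big\}\hat u_i+O_\prec(\delta^2).$$

By (B.10), the matrix in braces is within $O_\prec(\delta)$ of $\Theta(h)$ in operator norm. Since $\|J_i-I_d\|_{\rm op}\prec\delta$,

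$$J_i^{-1}h=h-\{\bar D_i+\Theta(\bar\phi_i)\}h+O_\prec(\delta^2).$$

The last remainder does not depend on $\xi_i$, so its inner product with $z_i$ is $O_\prec(\delta^2)$ by (B.9). Combining these expansions with (B.14),

$$n\,h^T(\hat u-\hat u_i)=h^T\big[\phi_i-\{\bar D_i+\Theta(\bar\phi_i)\}\phi_i-\mathrm q_{2i}z_iz_i^T\bar\phi_i\big]+O_\prec(\delta^2).$$

Subtracting the $E_i$-expectation of both sides proves (B.13). □

By Lemma 3, $\max_i|z_i^T\hat u|<t_0$ on an overwhelming event. On its intersection with $\mathcal A$, the vector $\boldsymbol\beta_0^{(\mathrm I)}+\mathbf H^{-1/2}\hat u$ is the oracle estimator.

### B.4 Lemma 4

**Lemma 4.** *$E\|\hat u-\bar\phi\|=O(\delta^2)$ and $\|E\hat u-\mathbf H^{1/2}\mathbf c_n/n\|=\widetilde O(\delta^3)$.*

*Proof.* On $\mathcal A$, Taylor's formula and the Cauchy–Schwarz inequality give

$$\|\hat u-\bar\phi\|\le2\|\Psi(\bar\phi)\|\le2\|\bar D\bar\phi\|+\Lambda^{1/2}\Big\{\frac1n\sum_i(z_i^T\bar\phi)^4\Big\}^{1/2}.$$

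Separating the $i$th summand of $\bar\phi$ shows that $E(z_i^T\bar\phi)^4=O(\delta^4)$. Hölder's inequality gives

$$E\|D_1\phi_2\|^2\le Cd^2,\qquad\|ED_1\phi_1\|\le Cd,\qquad E\|D_1\phi_1\|^2\le Cd^3.$$

In $\bar D\bar\phi=n^{-2}\sum_{i,j}D_i\phi_j$, off-diagonal terms with different index sets are orthogonal. Thus the off-diagonal part has $L_2$ norm $O(\delta^2)$, and the diagonal part has $L_2$ norm $O(\delta^2+\delta^3)$. This proves the first claim.

For the second, expand $h^T\Psi(\hat u)=0$ to second order. The remainder is bounded by $Cn^{-1}\sum_i\eta_i|h^Tz_i||z_i^T\hat u|^3\prec\delta^3$. By Lemma 3 and (B.10),

$$h^T\hat u=h^T\{\bar\phi-\bar D\bar\phi-\tfrac12\Theta(\bar\phi)\bar\phi\}+O_\prec(\delta^3).$$

The vector in braces has mean $n^{-1}E\{(\mathrm q_1\mathrm q_2\|z\|^2-\frac12\mathrm q_3z^T\Xi z)z\}=\mathbf H^{1/2}\mathbf c_n/n$. Take expectations and then the supremum over unit $h$. □

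## APPENDIX C. PROOF OF THEOREM 1

As in Jiang and Zhang (2013), we solve the problem on the true support and then check the Karush–Kuhn–Tucker conditions.

Let $g=\lambda_n\mathbf H^{-1/2}\mathbf W_n\mathrm{sign}(\boldsymbol\beta_0^{(\mathrm I)})$, so that $\|g\|\le Cb_n/\sqrt n$. On $\mathcal A$ put $\hat u_g=\Psi^{-1}(-g)$. Our candidate is

$$\widehat{\boldsymbol\beta}_n^{(\mathrm I)}=\boldsymbol\beta_0^{(\mathrm I)}+\mathbf H^{-1/2}\hat u_g,\qquad\widehat{\boldsymbol\beta}_n^{(\mathrm{II})}=\mathbf 0.$$

We have $\|\hat u_g-\hat u\|\le2\|g\|$. By Lemma 3 and (3), uniformly on the segment between $\hat u$ and $\hat u_g$,

$$\max_i|z_i^Tu|=(1+b_n)\widetilde O_P(\delta)=o_P(1).$$

Hence the modified and original scores agree near $\hat u_g$ with probability tending to one. Integrating (B.12) along the segment and using (3),

$$\sqrt n\,\|\hat u_g+g-\hat u\|=(1+b_n)^2\,\widetilde O_P(\delta)=o_P(k^{-1/4}).\tag{C.1}$$

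**Part (1).** For vectors $V_{ij}=V_j(\xi_i)$, $1\le j\le N$, we use the inequality

$$\begin{aligned}E\max_j\Big\|\sum_i(V_{ij}-EV_{ij})\Big\|\le{}&CE\max_j\Big(\sum_i\|V_{ij}\|^2\Big)^{1/2}\\&+C\sqrt{\log(2N)}\,E\max_j\Big\|\sum_iV_{ij}V_{ij}^T\Big\|_{\rm op}^{1/2}.\end{aligned}\tag{C.2}$$

It follows by symmetrizing with standard normal multipliers and applying Gaussian concentration given the data. In particular, for nonrandom vectors $h_j$ of bounded length,

$$\max_{j\le N}|h_j^T\bar\phi|=O_P\{\sqrt{\log(2N)/n}\}.\tag{C.3}$$

Consider the relevant slopes first. For unit $h$, (B.9) gives $h^Te_i^0\prec\delta$. By (B.13), the Doob martingale differences of $h^T(\hat u-E\hat u-\bar\phi)$ are $O_\prec(\delta/n)$. Burkholder's inequality shows that this variable is $O_\prec(\delta/\sqrt n)$. Apply this bound and (C.3) to the rows of $\mathbf H^{-1/2}$ to obtain

$$\max_{1\le j\le s_n}|\widehat\beta_{n,j}-\bar\beta_{n,j}|=O_P\big[\{\sqrt{\log(2s_n)}+b_n\}/\sqrt n\big].$$

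By (4), all signs are correct with probability tending to one. The equation $\Psi(\hat u_g)=-g$ is then the optimality condition for the coordinates in (I).

For $j>s_n$, let $h_j=E(\mathrm q_2X_jz)$, with sample version $\hat h_j$. Put $\gamma_n=[\log\{2(p_n-s_n)\}/n]^{1/2}$. The $j$th partial derivative of the empirical loss at the candidate is

$$\partial_j=\frac1n\sum_i\mathrm q_{1i}X_{ij}+h_j^T\hat u_g+(\hat h_j-h_j)^T\hat u_g+O(\Lambda\|\hat u_g\|^2).$$

The following bounds are uniform in $j>s_n$. The first term is $O_P(\gamma_n)$ by (C.2). The second is $O_P(\gamma_n+\delta^2+\bar\rho_nb_n/\sqrt n)$ by (C.3) and Lemma 4. Furthermore, (C.2) gives $\max_j\|\hat h_j-h_j\|=O_P(\delta+\gamma_n)$, and $\|\hat u_g\|=O_P(\delta+b_n/\sqrt n)$. By (3), $\delta b_n=o_P(1)$ and $b_n^2=o_P(\sqrt n)$, so the last two terms are $O_P(\gamma_n+\delta^2)$. Thus (5) implies

$$P\big(\max_{j>s_n}|\partial_j|<\lambda_nw_{\min}^{(\mathrm{II})}\big)\to1.$$

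On these events, convexity gives, for every $\boldsymbol\beta$,

$$\ell_n(\boldsymbol\beta)\ge\ell_n(\widehat{\boldsymbol\beta}_n)+\sum_{j>s_n}(\lambda_nw_{n,j}-|\partial_j|)|\beta_j|.$$

The candidate is therefore a global minimizer, and every minimizer vanishes on (II). The restricted loss has a positive definite Hessian at the candidate, so the minimizer is unique.

**Part (2).** Every $A$ factors through a matrix with $k$ orthonormal rows, and linear preimages of convex sets are convex. It suffices to treat an arbitrary sequence of matrices with $AA^T=I_k$.

Put $\Pi=A\boldsymbol\Omega^{-1/2}\mathbf H^{1/2}$. Then $\|\Pi\|_{\rm op}\le C$ and $\Pi\Xi\Pi^T=I_k$. We apply Lemma 2 to $U=\sqrt n\,\Pi(\hat u-E\hat u)$, with

$$a_i=\Pi\phi_i,\qquad\psi(\xi_i,\xi_j)=-\Pi\{D_i\phi_j+D_j\phi_i+\Theta(\phi_i)\phi_j\}.$$

These choices give $e_i=\Pi e_i^0$. Assumptions (a) and (b) follow from Conditions 2 and 3; in fact $\psi\prec d$. Assumption (e) follows by applying (B.13) to the $k$ rows of $\Pi$.

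For (c), let $B$ be a $k\times d$ matrix depending only on observations other than $\xi_i$, with $\|B\|_{\rm op}\prec y$. Then $\|B\|\prec\sqrt k\,y$ and $\|B^TB\|\prec\sqrt k\,y^2$. By (B.9), $Bz_i\prec\sqrt k\,y$, and a double application of (B.9) shows that $Bz_i$ has level $k^{1/4}y$. This covers the first two terms of

$$e_i=\mathrm q_{1i}\Pi\{\bar D_i+\Theta(\bar\phi_i)\}z_i-\mathrm q_{2i}(z_i^T\bar\phi_i)\Pi z_i+\Pi\bar\phi_i,$$

and the third is $O_\prec(\delta)$.

For (d), put $\Gamma_1=\Pi z_1(\mathrm q_{21}a_1+\mathrm q_{31}\Pi\Xi z_1)^T$, which has level $\sqrt k$ at $1$. Direct calculation gives

$$G(\xi_2)^T=I_k-\mathrm q_{22}\Pi z_2(\Pi\Xi z_2)^T-E_1\{(z_1^T\phi_2)\Gamma_1\}.$$

The first two terms have level $\sqrt k$. Let primes denote independent copies. The inner product of the third term with its copy is $\phi_2^TN\phi_2'$, where $N=E(z_1z_1'^T\langle\Gamma_1,\Gamma_1'\rangle)$. For every nonrandom matrix $B$,

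$$|\langle N,B\rangle|^2\le E(z_1^TBz_1')^2\,E\langle\Gamma_1,\Gamma_1'\rangle^2=\widetilde O(k^2)\|B\|^2.$$

Thus $\|N\|=\widetilde O(k)$, and $\phi_2^TN\phi_2'\prec k$ by (B.9). This proves (d).

Lemma 2 now gives $\mathcal D(U)\to0$. By (C.1), $\|A\mathbf T_n-U\|=o_P(k^{-1/4})$. Since $\varrho_K$ is 1-Lipschitz and has convex sublevel sets, (B.1) yields $\mathcal D(A\mathbf T_n)\to0$.

**Part (3).** The bound on the center follows from Lemma 4 and $E\bar\phi=0$. Replacing $\bar{\boldsymbol\beta}_n$ by $\boldsymbol\beta_0^{(\mathrm I)}$ translates $\mathbf T_n$ by a nonrandom vector of length $O(s_n/\sqrt n)$. For $\boldsymbol\beta_0^{(\mathrm I)}+\mathbf c_n/n$, the length is $\widetilde O(s_n^{3/2}/n)$. A translation of length $o(1)$ preserves convexity and changes the standard normal law by $o(1)$ in total variation.

For the quadratic loss and identity link, $\mathcal A$ depends only on the covariates. Given the covariates, $\hat u$ is linear in the errors. Hence $E\hat u=0$. □

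## APPENDIX D. PROOFS OF PROPOSITION 1 AND THEOREM 2

### D.1 Proof of Proposition 1

We keep the notation of Appendices B and C but do not use Condition 3. Lemmas 2 and 3 of Jiang and Zhang (2013) give a minimizer supported on (I) with error $O_P(\delta)$. Its signs are therefore correct, and its linear predictors have error $O_P(d/\sqrt n)$ uniformly.

Their conditions also give $\|z\|\le C\sqrt d$, $\|Ezz^T\|_{\rm op}\le C$, $\|\boldsymbol\Omega^{-1/2}\mathbf H^{1/2}\|_{\rm op}\le C\sqrt d$ and $\max_i\eta_i=\widetilde O_P(1)$. Second moment bounds show that $\|\bar D\|=O_P(d/\sqrt n)$ and $\|n^{-1}\sum_iz_iz_i^T\|_{\rm op}=O_P(1)$.

With $u=\mathbf H^{1/2}(\widehat{\boldsymbol\beta}_n^{(\mathrm I)}-\boldsymbol\beta_0^{(\mathrm I)})$, the optimality equation reads $Ju=\bar\phi-g$, where the averaged Hessian satisfies $\|J-I_d\|_{\rm op}=\widetilde O_P(d/\sqrt n)$. Also $\|\bar\phi\|+\|g\|=O_P(\delta)$. Thus the statistic centered at $\boldsymbol\beta_0^{(\mathrm I)}$ equals

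$$-n^{-1/2}\sum_i\mathrm q_{1i}\boldsymbol\Omega^{-1/2}x_i+\widetilde O_P(d^2/\sqrt n).$$

The remainder is $o_P(d^{-1/4})$ because $d^5/n\to0$. For independent copies $a_i$ of a centered vector in $\mathbb R^d$ with identity covariance, Bentkus (2003) gives $\mathcal D(n^{-1/2}\sum_ia_i)\le Cd^{1/4}E\|a_1\|^3/\sqrt n$. Here this is $O(d^{7/4}/\sqrt n)=o(1)$, and (B.1) completes the proof. □

### D.2 Proof of Theorem 2

In both models the errors are independent of the covariates and have variance one, and $Exx^T=I_d$. Add two independent random signs as irrelevant variables. Take $w_{n,j}=0$ for $j\le s_n$ and $\lambda_nw_{n,j}=n$ otherwise.

At the oracle least squares fit, the two irrelevant partial derivatives are $O_P(1)$. This fit therefore minimizes (2) with probability tending to one. Since $\mathbf H=2I_d$ and $\boldsymbol\Omega=4I_d$, the statistic centered at the truth is $\mathbf T_n=\sqrt n(\widehat{\boldsymbol\beta}_n^{(\mathrm I)}-\boldsymbol\beta_0^{(\mathrm I)})$.

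**Part (1).** Let the relevant covariates and the errors be standard normal, and let $A$ select $k$ slopes. The centered Gram matrix of the relevant covariates is Wishart with $n-1$ degrees of freedom. Hence, for the least squares fit, $A\mathbf T_n$ has the law of $(n/\chi^2_{n-s_n})^{1/2}Z$, with independent factors.

Choose $c>0$ such that $\sqrt k\,s_n/n\ge c$ for large $n$. Then $s_n\ge(cn)^{2/3}$, so $\chi^2_{n-s_n}\le n-s_n/2$ with probability tending to one. Among balls of a given radius, the one centered at the origin has the largest probability under a centered spherical normal law. Thus, for every nonrandom $\mu$,

$$P(\|A\mathbf T_n-\mu\|^2\le k)\le P(\chi_k^2\le k-c\sqrt k/2)+o(1).$$

Finally, $\inf_{k\ge1}P(k-c\sqrt k/2<\chi_k^2\le k)>0$, since each term is positive and the terms have a positive limit. So the approximation fails on a ball.

**Part (2).** Let $d$ be a power of two with $n^\tau\le d<2n^\tau$. Let $x^T$ be a uniformly chosen row of a $d\times d$ Hadamard matrix $\mathsf H$ whose first column consists of ones. Take bounded centered errors with third moment $\kappa_3>0$.

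Put $m=n/d$, and let $N_j$ count the observations in row $j$. Then $\max_j|N_j/m-1|=o_P(1)$. The $j$th coordinate $t_j$ of the rotated statistic $d^{-1/2}\mathsf H\mathbf T_n$ is $\sqrt m$ times the mean error in row $j$. Given the counts, these coordinates are independent. When all $N_j/m$ are close to one,

$$\log E(e^{t_j}\mid N_j)=\frac m{2N_j}+\frac{\kappa_3m^{3/2}}{6N_j^2}+O(m^{-1}),\qquad\mathrm{var}(e^{t_j}\mid N_j)=O(1).$$

The average of $m/N_j$ is at least one. Jensen's and Chebyshev's inequalities therefore give

$$\frac1d\sum_je^{t_j}\ge e^{1/2}\Big\{1+\frac{\kappa_3+o_P(1)}{6\sqrt m}\Big\}+O_P(d^{-1/2}).$$

For standard normal coordinates, the same average is $e^{1/2}+O_P(d^{-1/2})$. Since $m=o(d)$, the convex set

$$\Big\{t\in\mathbb R^d:\ \frac1d\sum_je^{t_j}\le e^{1/2}\Big(1+\frac{\kappa_3}{12\sqrt m}\Big)\Big\}$$

has normal probability tending to one, while its probability under the rotated statistic tends to zero. □
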